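# Anchored wavelet deconvolution of signals that are rough on less than half of the circle

Claude

*Autonomous unpublished manuscript*

**Summary.** A periodic signal is observed in white noise after convolution with a known kernel. The rate of the WaveD estimator depends on the global Besov smoothness of the signal and on an index of ill-posedness $\nu$, which is $\frac32$ for a boxcar of badly approximable width. We add a correction step governed by a second index $\mu$. For $L^p$ loss, $1<p<\infty$, and under an invertibility condition on the kernel, the corrected estimator inherits the *median* of the local losses of its pilot, plus the thresholding risk of a problem of index $\mu$. The condition holds with $\mu=\nu$ for every kernel covered by WaveD, and with $\mu=1$ for every boxcar of irrational width. The WaveD rates over Besov balls are retained. A further component, supported on finitely many unknown arcs of total length below $\frac12$, is estimated at the rate for index $\mu$. For the badly approximable boxcar and Besov indices in the dense range, the resulting exponent is minimax, WaveD is polynomially slower whenever the further component is the rougher one, and $\frac12$ cannot be replaced by a larger number.

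*Keywords*: Adaptive estimation; Boxcar blur; Deconvolution; Local smoothness; Meyer wavelet; Oracle inequality

## 1. Deconvolution of inhomogeneous signals

Let $T=\mathbb R/\mathbb Z$. The data consist of one path of

$$Y_n(\mathrm dt)=f*g(t)\,\mathrm dt+n^{-1/2}W(\mathrm dt),\qquad t\in T,\tag{1}$$

where $W$ is standard white noise, the real kernel $g\in L^1(T)$ is known and the real signal $f$ is to be estimated. We fix $1<p<\infty$ and use the risk $\mathbb E\|\hat f-f\|_p^p$.

Johnstone *et al.* (2004) considered kernels whose Fourier coefficients $g_l$ do not vanish and satisfy, for some fixed $r_0\ge1$,

$$2^{-j}\sum_{2^j\le|l|\le2^{j+r_0}}|g_l|^{-2}\asymp2^{2j\nu}\tag{2}$$

(condition $C_\nu$). Their main result, proposition 1 of that paper, concerns the Besov space $B^s_{q,r}$ with $s\ge1/q$ and $r$ sufficiently small. It bounds the risk of the WaveD estimator by a multiple of $\{\log(n)/n\}^{\alpha(s,q,\nu)}$, where

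$$\alpha(s,q,\nu)=\min\left\{\frac{sp}{2s+2\nu+1},\ \frac{(s-1/q+1/p)p}{2(s-1/q)+2\nu+1}\right\}.\tag{3}$$

The first term is the minimum in the *dense* case $s\ge(\nu+\frac12)(p/q-1)$, and the second in the remaining, *sparse*, case. Their leading oscillatory example is the boxcar $g=(2a)^{-1}\mathbb I_{[-a,a]}$. It has $\nu=\frac32$ when $a$ is badly approximable (BA), i.e. irrational with bounded continued fraction elements.

Johnstone and Raimondo (2004) showed that the index $\frac32$ is unavoidable over Sobolev ellipsoids. Kerkyacharian *et al.* (2007) extended the WaveD rates, up to logarithms, to almost all widths. Block thresholding and penalization reduce logarithmic factors for suitable kernels (Pensky and Sapatinas, 2009; Johnstone and Paul, 2013). The index can be moved towards 1 by observing several boxcars at once (De Canditiis and Pensky, 2006; Kulik *et al.*, 2015). All these rates are expressed through the global smoothness of $f$, so a short rough stretch is charged at the full index.

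We show that this charge can be avoided with a single kernel. Write $f=f_1+f_2$ with $f_i\in B^{s_i}_{q_i,r_i}$. Suppose that $f_2$ is supported on finitely many unknown arcs of total length less than $\frac12$. Under $C_\nu$ and a condition $A_\mu$ with $\mu\le\nu$, we construct an estimator whose risk is of order at most

$$\left\{\frac{\log(n)}n\right\}^{\min\{\alpha(s_1,q_1,\nu),\ \alpha(s_2,q_2,\mu)\}}.\tag{4}$$

Here $s_i>0$ and $s_i\ge1/q_i$, with $r_i\le q_i$ on the boundary between the dense and sparse cases.

Condition $A_\nu$ follows from $C_\nu$, so $f_2=0$ gives back the rates of Johnstone *et al.* (2004) for all their kernels. For the BA boxcar we can take $\mu=1$. In the dense case, the rate that they obtained for smoothness $s$ then persists when the smoothness drops to $3s/4$ on almost half of the circle. If $f_1=0$, condition $C_\nu$ is not needed and every irrational width is allowed.

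The closest earlier idea comes from density deconvolution on the line. There, zeros of the Fourier transform of the kernel need not slow the rate if the target has a finite end point or light tails (Groeneboom and Jongbloed, 2003; Delaigle and Meister, 2011; Belomestny and Goldenshluger, 2021). Those methods start the inversion far out on the line, where $f$ is known to be small. In our problem $f$ need not be small anywhere, and the region where it is smoother is unknown. To our knowledge, rate (4), the threshold $\frac12$ and the underlying oracle inequality are new.

Section 2 collects the conditions and tools, and Section 3 defines the estimator. Section 4 states the upper bounds, the lower bounds and the oracle inequality. The proofs are in Appendices A and B. The study is theoretical, and we make no claim about the size of the constants.

## 2. Motivation and preliminaries

### 2.1. Illustration from boxcar blur

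For the boxcar, $g_l=\sin(2\pi la)/(2\pi la)$ and

$$2a\,(f*g)'(x)=f(x+a)-f(x-a).$$

Thus increments of $f$ over a step $2a$ cost one derivative. When $a$ is irrational, a bounded number of such steps leads from any point into any given arc. This suggests that the extra half-derivative in $\nu=\frac32$ is paid only for starting values on one arc. We should like to pay it where $f$ is smoothest.

### 2.2. Anchors and thin sets of frequencies

An *anchor* is a function $\chi\in C^\infty(T)$ with $0\le\chi\le1$ that is not identically 0. We also write $\chi$ for multiplication by $\chi$.

*Definition 1.* Let $\mu>0$. The kernel satisfies condition $A_\mu$, for the given $p$, if there are weights $m_l=m_{-l}\in[0,1]$ with the following two properties.

(a) We have $m_l=0$ whenever $g_l=0$ and, reading $0/0$ as 0,

$$\sum_{|l|\le D}|m_l/g_l|^2\le CD^{2\mu+1},\qquad D\ge1.\tag{5}$$

(b) Let $M$ be the Fourier multiplier with symbol $(m_l)$. For each anchor $\chi$, the operator $M+\chi$ has a bounded inverse on $L^2(T)$, and

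$$\|(M+\chi)^{-1}h\|_p\le C_\chi\|h\|_p,\qquad h\in L^{p\vee2}(T).\tag{6}$$

The weights damp the frequencies at which $g_l$ is unusually small. Property (b) says that information on one arc makes up for the damping. Proposition 1 gives sufficient conditions on $g$.

For $S\subset\mathbb Z$ put $\operatorname{dens}(S)=\limsup_{D\to\infty}\sup_x\#(S\cap[x,x+D))/D$. We shall use the following theorem of Beurling and Kahane; see Kahane (1957) or Olevskii and Ulanovskii (2016).

*If an arc $I$ has length greater than $\operatorname{dens}(S)$, there is a constant $C$ such that $\|h\|_2\le C\|h\|_{L^2(I)}$ for all $h\in L^2(T)$ whose Fourier coefficients vanish outside $S$.*

### 2.3. Periodized Meyer wavelets

Let $\Psi_\kappa$, $\kappa=(j,k)$, $j\ge0$, $0\le k<2^j$, be the periodized Meyer basis built from a Schwartz mother wavelet. The constant function is counted as one more element at level 0. Write $\beta_\kappa=\langle f,\Psi_\kappa\rangle$, and let $\Psi_l^\kappa$ be the Fourier coefficients of $\Psi_\kappa$. For every $K$,

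$$|\Psi^\kappa_l|\le2^{-j/2}\,\mathbb I(|l|\le2^{j+1}),\qquad|\Psi_\kappa(x)|\le C_K2^{j/2}\{1+2^j\operatorname{dist}(x,k2^{-j})\}^{-K}.\tag{7}$$

With $\Delta_\kappa=[k2^{-j},(k+1)2^{-j})$, the square function characterization of $L^p$ (Meyer, 1992) reads

$$\Big\|\sum_\kappa\theta_\kappa\Psi_\kappa\Big\|_p\asymp\|\theta\|_*:=\Big\|\Big(\sum_\kappa2^j\theta_\kappa^2\,\mathbb I_{\Delta_\kappa}\Big)^{1/2}\Big\|_p.\tag{8}$$

The norm $\|\theta\|_*$ is non-decreasing in each $|\theta_\kappa|$.

### 2.4. The target functions

The norm of $f$ in $B^s_{q,r}$ is the $\ell^r$-norm, over $j$, of $2^{j(s+1/2-1/q)}(\sum_k|\beta_{j,k}|^q)^{1/q}$, with the usual changes for infinite indices. For an integer $K>s>0$ we have the standard interpolation bound

$$\|h\|_{B^s_{q,r}}\le CD^s\big(\|h\|_q+D^{-K}\|h^{(K)}\|_q\big),\qquad D\ge1.\tag{9}$$

Throughout, Besov indices satisfy $1\le q\le\infty$, $0<r\le\infty$, $s>0$ and $s\ge1/q$. Hence $B^s_{q,r}\subset L^{p\vee2}$. We call $(s,q,r)$ *admissible for* $\gamma$ unless both $s=(\gamma+\frac12)(p/q-1)$ and $r>q$. The restriction on $r$ in Johnstone *et al.* (2004) implies admissibility for $\nu$.

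*Definition 2.* Fix $L>0$, $0<\rho<1$, an integer $N\ge1$ and two triples $(s_i,q_i,r_i)$. The class $\mathcal F$ consists of all sums $f_1+f_2$ such that

(a) $\|f_i\|_{B^{s_i}_{q_i,r_i}}\le L$ for $i=1,2$, and

(b) $f_2$ vanishes outside some union of at most $N$ closed arcs of total length at most $\rho$.

The subclass with $f_1=0$ is denoted by $\mathcal F_0$.

The arcs vary with $f$. The class $\mathcal F$ contains the whole ball of radius $L$ in $B^{s_1}_{q_1,r_1}$.

### 2.5. Thresholding and the WaveD estimator

Let $n\ge3$ and $c_n=\{\log(n)/n\}^{1/2}$, and fix $\eta\ge\sqrt{8p}$. Write $[y]_\lambda=y\,\mathbb I(|y|>\lambda)$. For $\gamma>0$, let $j_1(\gamma)$ be the largest integer $j$ with $2^{j(\gamma+1/2)}c_n\le1$.

Assume $C_\nu$ and put $y_l=\int\exp(-2\pi\mathrm ilt)\,Y_n(\mathrm dt)$. The statistic $\tilde\beta_\kappa=\sum_l(y_l/g_l)\overline{\Psi^\kappa_l}$ is Gaussian with mean $\beta_\kappa$. By expressions (2) and (7), we can choose $\tau_j\asymp2^{j\nu}$ so that its variance is at most $\tau_j^2/n$. The WaveD estimator is

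$$\tilde f^{\mathrm W}=\sum_{j\le j_1(\nu)}\sum_k[\tilde\beta_\kappa]_{\eta\tau_jc_n}\Psi_\kappa.\tag{10}$$

## 3. Anchored deconvolution

### 3.1. Inversion from one arc

Assume $A_\mu$. Let $\tilde f$ be any *pilot* estimator with values in $L^{p\vee2}$; it may be computed from the same data. Take arcs $I_1,\dots,I_J$, with $J$ odd, and for each $i$ an anchor $\chi_i$ supported in $I_i$. Put $H_i=M+\chi_i$ and define real functions $v_{i\kappa}$ and $u_{i\kappa}$ by

$$v_{i\kappa}=H_i^{-1}\Psi_\kappa,\qquad(u_{i\kappa})_l=\frac{m_l}{\bar g_l}(v_{i\kappa})_l.$$

Claim 1 in Appendix A shows that $u_{i\kappa}\in L^2$. The estimate of $\beta_\kappa$ anchored on $I_i$ is

$$\hat\beta_{i\kappa}=\int_Tu_{i\kappa}\,\mathrm dY_n+\int_T\chi_iv_{i\kappa}\tilde f.\tag{11}$$

Parseval's formula gives $\langle f*g,u_{i\kappa}\rangle=\langle f,Mv_{i\kappa}\rangle$. Since $H_i$ is self-adjoint and $H_iv_{i\kappa}=\Psi_\kappa$, we obtain

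$$\hat\beta_{i\kappa}=\beta_\kappa+\langle b_i,\Psi_\kappa\rangle+\xi_{i\kappa},\qquad b_i=H_i^{-1}\{\chi_i(\tilde f-f)\},\quad\xi_{i\kappa}=n^{-1/2}\int u_{i\kappa}\,\mathrm dW.\tag{12}$$

The pilot enters only through its error on $I_i$.

### 3.2. The anchored estimator

The method has three steps.

(a) Compute the coefficients (11) for $i=1,\dots,J$ and $j\le j_1(\mu)$.

(b) For each $\kappa$, let $\hat\beta_\kappa$ be the median of $\hat\beta_{1\kappa},\dots,\hat\beta_{J\kappa}$.

(c) With $\omega_j=\max_{i,k}\|u_{i\kappa}\|_2$ and $\lambda_j=\eta\omega_jc_n$, set

$$\hat f=\sum_{j\le j_1(\mu)}\sum_k[\hat\beta_\kappa]_{\lambda_j}\Psi_\kappa.\tag{13}$$

By *equal arcs* we mean $I_i=[(i-1)/J,i/J]$. The estimator uses neither the Besov indices, nor $L$, nor the position of the rough component.

### 3.3. Connections with earlier methods

With $m_l\equiv1$ and the anchor omitted, expression (11) is the WaveD coefficient, itself a form of the wavelet–vaguelette estimate of Donoho (1995). Restoring missing information from constraints in both space and frequency goes back at least to Papoulis (1975) and Donoho and Stark (1989). The latter paper also discusses Logan's phenomenon in $L^1$ recovery, where a threshold $\frac12$ appears. Taking a median of several estimates is a familiar device in robust estimation. Here it removes the need to locate a good arc.

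## 4. Asymptotic theory

### 4.1. Rates of convergence

**Theorem 1.** Let $1<p<\infty$ and assume $A_\mu$. Let $\rho<\frac12$ and let $(s_2,q_2,r_2)$ be admissible for $\mu$. Consider estimator (13) with $J$ equal arcs, where $J$ is odd and $J>8N/(1-2\rho)$.

(a) Suppose also that $C_\nu$ holds with $\nu\ge\mu$, and that $(s_1,q_1,r_1)$ is admissible for $\nu$. With the pilot $\tilde f^{\mathrm W}$,

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_p^p\le C\left\{\frac{\log(n)}n\right\}^{\min\{\alpha(s_1,q_1,\nu),\ \alpha(s_2,q_2,\mu)\}}.\tag{14}$$

(b) With the pilot 0, and without condition $C_\nu$,

$$\sup_{f\in\mathcal F_0}\mathbb E\|\hat f-f\|_p^p\le C\{\log(n)/n\}^{\alpha(s_2,q_2,\mu)}.$$

*Remark 1.* If $f_2=0$ we may take $s_2$ as large as we please, and the exponent in inequality (14) becomes $\alpha(s_1,q_1,\nu)$. The correction therefore keeps the WaveD rates on Besov balls, in both the dense and the sparse cases.

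*Remark 2.* Suppose that $f_2$ is known to vanish on a fixed neighbourhood of a given closed arc $I_1$, however short. Then both bounds hold with $J=1$ and without any restriction on $\rho$ or $N$; see Appendix A.2.

The gain can also be expressed through the local regularity of a single function. Let $s_f(x)$ be the supremum of those $s>0$ for which $f$ agrees near $x$ with a member of $B^s_{\infty,\infty}$, or 0 if there are none. With $|\cdot|$ denoting Lebesgue measure, put

$$s_{\min}=\inf_xs_f(x),\qquad s_{\mathrm{med}}=\sup\big\{s:|\{x:s_f(x)>s\}|>\tfrac12\big\}.$$

**Corollary 1.** Assume $C_\nu$ and $A_\mu$ with $\mu\le\nu$. There is a sequence of odd integers $J_n\to\infty$, depending only on $g$, $p$ and the tuning constants, for which estimator (13) with $J_n$ equal arcs and pilot $\tilde f^{\mathrm W}$ has the following properties.

(a) For every class $\mathcal F$ with $\rho<\frac12$ and indices admissible as in theorem 1, bound (14) holds for large $n$ with an extra factor $\log\log(n)$.

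(b) For every $f$ with $s_{\min}>0$, the risk is $O(n^{-\alpha})$ whenever

$$\alpha<\min\left\{\frac{s_{\mathrm{med}}\,p}{2s_{\mathrm{med}}+2\nu+1},\ \frac{s_{\min}\,p}{2s_{\min}+2\mu+1}\right\}.$$

A ratio with infinite smoothness is read as $p/2$.

On the Hölder scale, the WaveD bound pairs $\nu$ with the least local smoothness. Corollary 1 pairs it with the median. We next identify kernels for which $\mu$ can be smaller than $\nu$.

**Proposition 1.**

(a) Condition $C_\nu$ implies $A_\nu$ for all $1<p<\infty$.

(b) Suppose that for each $\varepsilon>0$ there is a set $S=-S\subset\mathbb Z$ with $\operatorname{dens}(S)<\varepsilon$ and
$$\sum_{|l|\le D,\ l\notin S}|g_l|^{-2}\le C_\varepsilon D^{2\mu+1},\qquad D\ge1.$$
Then $A_\mu$ holds for $p=2$.

(c) Suppose that, for $l\ge1$,

$$l^\mu g_l=P(l)+\varepsilon_l,\qquad P(l)=\sum_{k=1}^dw_k\exp(-2\pi\mathrm ilx_k),\qquad\sum_l|\varepsilon_l|^2<\infty,\tag{15}$$

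where $w_k\in\mathbb C$ and $x_k\in T$. If $P$ does not vanish identically on any progression $l_0+b\mathbb Z$, with integers $l_0$ and $b\ge1$, then $A_\mu$ holds for all $1<p<\infty$.

*Remark 3.* Part (c) gives $\mu=1$ for the boxcar with any irrational $a$, and $\mu=k$ for its $k$-fold convolution. Expansion (15) holds whenever $\mu$ is an integer and the $\mu$th derivative of $g$ is a finite combination of point masses plus an $L^2$-function. The condition on $P$ holds, for example, if there are two masses at irrational distance. For irrational $a<\frac12$ this covers the Gaussian kernel truncated to $[-a,a]$, with $\mu=1$, and the Epanechnikov kernel on $[-a,a]$, with $\mu=2$.

### 4.2. Lower bounds

Write $R_n(\mathcal G)=\inf_{\hat f}\sup_{f\in\mathcal G}\mathbb E\|\hat f-f\|_p^p$, where the infimum is over all estimators.

**Theorem 2.** Let $0<\rho<1$ and $N\ge1$. The following bounds hold for some $c>0$ and all large $n$.

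(a) If $C_\nu$ holds and $q_1<\infty$, then $R_n(\mathcal F)\ge cn^{-s_1p/(2s_1+2\nu+1)}$.

(b) If $|g_l|\le C|l|^{-\mu}$ for $l\ne0$, then $R_n(\mathcal F_0)\ge cn^{-\alpha(s_2,q_2,\mu)}$. In the sparse case, $n$ may be replaced by $n/\log(n)$ on the right-hand side.

(c) If $\rho>\frac12$ then, for any kernel,
$$R_n(\mathcal F_0)\ge c\sup_{l\ge1}\min\big(l^{-s_2},\,n^{-1/2}|g_l|^{-1}\big)^p.$$
For a BA boxcar this gives $R_n(\mathcal F_0)\ge cn^{-s_2p/(2s_2+4)}$.

(d) If $C_\nu$ holds, then $\sup_{f\in\mathcal F_0}\mathbb E\|\tilde f^{\mathrm W}-f\|_p^p\ge c\{\log(n)/n\}^{\alpha(s_2,q_2,\nu)}$.

*Remark 4.* Suppose that $|g_l|\le C|l|^{-\mu}$, as is the case under expansion (15). Then the exponent in theorem 1, part (b), is minimax. So is the exponent in inequality (14), if $q_1<\infty$ and $(s_1,q_1)$ is dense for $\nu$. We do not claim optimality when $(s_1,q_1)$ is sparse. By theorem 2, part (d), the gain is over the WaveD estimator itself as well as over its published bound.

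*Remark 5.* Take a BA boxcar, $q_1<\infty$ and $s_i>2(p/q_i-1)$ for $i=1,2$. The minimax exponent over $\mathcal F$ is

$$\min\left(\frac{s_1p}{2s_1+4},\frac{s_2p}{2s_2+3}\right)\ \text{ if }\rho<\tfrac12,\qquad\min\left(\frac{s_1p}{2s_1+4},\frac{s_2p}{2s_2+4}\right)\ \text{ if }\rho>\tfrac12.$$

For $\rho>\frac12$ it is attained by WaveD, by claims 3 and 4 of Appendix A with the whole signal in the role of $f_1$. Thus, when $s_2<s_1$, the exponent jumps at one-half. By remark 2, the jump comes from not knowing where the rough component lies. We do not treat $\rho=\frac12$.

*Remark 6.* The contrast is greatest for a boxcar whose width is a Liouville number. Then, for every $K$, $|g_l|\le l^{-K}$ infinitely often. If $\rho>\frac12$, theorem 2, part (c), shows that $R_n(\mathcal F_0)$ is not $O(n^{-\varepsilon})$ for any $\varepsilon>0$. If $\rho<\frac12$, theorem 1 gives the rate for an ordinary smooth kernel of order 1.

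### 4.3. The oracle inequality

Theorem 1 is derived from a bound that involves no function class. For $\gamma>0$, define the ideal thresholding error $Q_n(f,\gamma)=\|\theta(f,\gamma)\|_*$, where

$$\theta_\kappa(f,\gamma)=\begin{cases}\min(|\beta_\kappa|,2^{j\gamma}c_n),&j\le j_1(\gamma),\\|\beta_\kappa|,&j>j_1(\gamma).\end{cases}$$

It is subadditive in $f$ and non-decreasing in $\gamma$.

**Theorem 3.** Let $1<p<\infty$ and assume $A_\mu$. For any arcs $I_1,\dots,I_J$ with $J$ odd, any $f\in L^{p\vee2}$ and any pilot $\tilde f$ with values in $L^{p\vee2}$, estimator (13) satisfies

$$\mathbb E\|\hat f-f\|_p^p\le C\left\{\mathbb E\Big(\operatorname*{median}_{1\le i\le J}\int_{I_i}|\tilde f-f|^p\Big)+Q_n(f,\mu)^p+n^{-p/2}\right\}.\tag{16}$$

The constant does not depend on $n$, $f$ or the pilot.

*Remark 7.* The median in inequality (16) is at most the global loss of the pilot. Hence any estimator can be corrected without losing its rate, provided that this rate is no faster than $Q_n(f,\mu)^p+n^{-p/2}$.

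## Appendix A: Proofs

### A.1. Four claims

The upper bounds rest on the following statements.

*Claim 1.* Under $A_\mu$, $\omega_j\le C2^{j\mu}$.

*Claim 2.* If $\lambda,d\ge0$ and $|y-\beta|\le\lambda/2+d$, then

$$|[y]_\lambda-\beta|\le2\{\min(|\beta|,\lambda)+d\}.\tag{17}$$

Further, let $\xi_\kappa$, $j\le j_1(\gamma)$, be centred Gaussian variables with variances at most $\sigma_j^2/n$, where $\sigma_j\le C2^{j\gamma}$. Put $z_\kappa=|\xi_\kappa|\,\mathbb I(|\xi_\kappa|>\eta\sigma_jc_n/2)$, and $z_\kappa=0$ for $j>j_1(\gamma)$. Then

$$\mathbb E\|z\|_*^p\le Cn^{-p/2}.\tag{18}$$

*Claim 3.* Assume $C_\nu$. Let $f=f_1+f_2$ with $f_1,f_2\in L^{p\vee2}$. Suppose that $f_2$ vanishes at all points at distance less than $\delta>0$ from a closed set $U$. Then, for each $0<\zeta<1$,

$$\mathbb E\int_U|\tilde f^{\mathrm W}-f|^p\le C\{Q_n(f_1,\nu)^p+c_n^{\zeta p}\}.$$

The constant depends on $f$ and $U$ only through $\delta$ and a bound on $\|f_2\|_1$.

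*Claim 4.* If $(s,q,r)$ is admissible for $\gamma$ and $\|f\|_{B^s_{q,r}}\le L$, then $Q_n(f,\gamma)^p\le Cc_n^{2\alpha(s,q,\gamma)}$.

Claim 4 is the usual calculation for wavelet thresholding. We include it in Appendix B.1.

#### A.1.1. Proof of claim 1

We first show that $H^{-1}=(M+\chi)^{-1}$ is almost diagonal in the Fourier basis $e_l(t)=\exp(2\pi\mathrm ilt)$. This is a simple case of a principle of Jaffard (1990).

Conjugating $H$ by translation through $y$ gives $H(y)=M+\chi(\cdot-y)$. This is an infinitely differentiable function of $y$ in the operator norm of $L^2$, and hence so is $H(y)^{-1}$. Moreover,

$$\langle H(y)^{-1}e_{l'},e_l\rangle=\exp\{2\pi\mathrm i(l'-l)y\}\,\langle H^{-1}e_{l'},e_l\rangle.$$

Differentiating $K$ times at $y=0$ gives $|\langle H^{-1}e_{l'},e_l\rangle|\le C_K(1+|l-l'|)^{-K}$.

Let $v=H^{-1}\Psi_\kappa$ and $K\ge2$. By expression (7),

$$|v_l|\le C2^{-j/2}\sum_{|l'|\le2^{j+1}}(1+|l-l'|)^{-K}\le C2^{-j/2}(1+2^{-j}|l|)^{-K}.$$

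For the last step, the sum is always bounded, and it is at most $C2^j|l|^{-K}$ when $|l|\ge2^{j+2}$. Taking also $K>\mu+\frac12$ and using inequality (5),

$$\|u_{i\kappa}\|_2^2\le C2^{-j}\sum_{t\ge0}2^{-2tK}\sum_{|l|\le2^{j+t}}|m_l/g_l|^2\le C2^{-j}\sum_{t\ge0}2^{-2tK}2^{(j+t)(2\mu+1)}\le C2^{2j\mu}.$$

#### A.1.2. Proof of claim 2

If $|y|\le\lambda$, the error is $|\beta|$, and $|\beta|\le3\lambda/2+d$. This gives inequality (17). If $|y|>\lambda$, the error is at most $\lambda/2+d$. In that case $\lambda/2<|\beta|+d$, so $\lambda/2\le\min(|\beta|,\lambda)+d$, and inequality (17) again follows.

Let $Z$ be standard normal. The Cauchy–Schwarz inequality and the bound $P(|Z|>x)\le\exp(-x^2/2)$ give

$$\mathbb Ez_\kappa^p\le(n^{-1/2}\sigma_j)^p\,\mathbb E\big[|Z|^p\,\mathbb I\{|Z|>\eta\sqrt{\log(n)}/2\}\big]\le C(n^{-1/2}2^{j\gamma})^pn^{-\eta^2/16}\le C(2^{j\gamma}/n)^p.$$

By Minkowski's inequality over the levels,

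$$(\mathbb E\|z\|_*^p)^{1/p}\le Cn^{-1}\sum_{j\le j_1(\gamma)}2^{j(\gamma+1/2)}\le C(nc_n)^{-1}\le Cn^{-1/2}.$$

#### A.1.3. Proof of claim 3

Apply claim 2 with $\xi_\kappa=\tilde\beta_\kappa-\beta_\kappa$, $\sigma_j=\tau_j$ and $d=z_\kappa$. The wavelet coefficients of $\tilde f^{\mathrm W}-f$ are bounded in modulus by $C\theta_\kappa(f_1,\nu)+C\theta_\kappa(f_2,\nu)+2z_\kappa$. They can therefore be written as $e'_\kappa+e''_\kappa$, with

$$|e'_\kappa|\le C\theta_\kappa(f_1,\nu)+2z_\kappa,\qquad|e''_\kappa|\le C\theta_\kappa(f_2,\nu).$$

By expressions (8) and (18), $\mathbb E\|\sum e'_\kappa\Psi_\kappa\|_p^p\le C\{Q_n(f_1,\nu)^p+n^{-p/2}\}$.

Now let $x\in U$. If $f_2(y)\ne0$ then $\operatorname{dist}(x,y)\ge\delta$. So expression (7) gives, for every $K$,

$$\sum_k|\langle f_2,\Psi_\kappa\rangle\Psi_\kappa(x)|\le\int|f_2(y)|\sum_k|\Psi_\kappa(y)\Psi_\kappa(x)|\,\mathrm dy\le C2^{-jK}.$$

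Also $\sum_k|\Psi_\kappa(x)|\le C2^{j/2}$. Hence

$$\sum_\kappa|e''_\kappa\Psi_\kappa(x)|\le C\sum_{j\ge0}\min\big(2^{-jK},2^{j(\nu+1/2)}c_n\big)\le Cc_n^{K/(K+\nu+1/2)}.$$

The levels $j>j_1(\nu)$ are covered because the second entry of the minimum exceeds 1 there. Choose $K$ so that the last exponent is at least $\zeta$.

### A.2. Proofs of theorems 3 and 1

*Theorem 3.* Let $G$ be a (random) set of $(J+1)/2$ indices $i$ with the smallest values of $\int_{I_i}|\tilde f-f|^p$. Define $z_{i\kappa}$ from $\xi_{i\kappa}$ as in claim 2, with $\sigma_j=\omega_j$ and $\gamma=\mu$. Claim 1 permits this choice.

The median of $J$ numbers lies between the least and the greatest of any $(J+1)/2$ of them. By identity (12), therefore,

$$|\hat\beta_\kappa-\beta_\kappa|\le\max_{i\in G}|\hat\beta_{i\kappa}-\beta_\kappa|\le\frac{\lambda_j}2+d_\kappa,\qquad d_\kappa=\sum_{i\in G}|\langle b_i,\Psi_\kappa\rangle|+\sum_{i=1}^Jz_{i\kappa}.$$

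By inequality (17) and claim 1, each coefficient of $\hat f-f$ is at most $C\theta_\kappa(f,\mu)+2d_\kappa$ in modulus. Using both directions of equivalence (8),

$$\|\hat f-f\|_p\le C\Big\{Q_n(f,\mu)+\sum_{i\in G}\|b_i\|_p+\sum_{i=1}^J\|z_i\|_*\Big\}.$$

This holds for every realization, so the dependence of the pilot on the noise plays no role. For $i\in G$, inequality (6) gives

$$\|b_i\|_p^p\le C\int_{I_i}|\tilde f-f|^p\le C\operatorname*{median}_{i'}\int_{I_{i'}}|\tilde f-f|^p.$$

Take $p$th powers and expectations, and apply inequality (18). ∎

*Theorem 1.* Let $E$ be the union of arcs outside which $f_2$ vanishes. Put $\delta=(1-2\rho)/(8N)$ and $U=\{x:\operatorname{dist}(x,E)\ge\delta\}$. The complement of $U$ is covered by at most $N$ arcs of total length at most

$$\rho+2N\delta=\tfrac12-\tfrac14(1-2\rho).$$

An arc of length $x$ meets at most $Jx+2$ of the equal arcs. The number of $I_i$ not contained in $U$ is thus at most $J/2-J(1-2\rho)/4+2N<J/2$. It follows that

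$$\operatorname*{median}_i\int_{I_i}|\tilde f-f|^p\le\int_U|\tilde f-f|^p.\tag{19}$$

For part (a), we have $Q_n(f,\mu)\le Q_n(f_1,\nu)+Q_n(f_2,\mu)$. Theorem 3, inequality (19) and claim 3 then give

$$\mathbb E\|\hat f-f\|_p^p\le C\{Q_n(f_1,\nu)^p+Q_n(f_2,\mu)^p+c_n^{\zeta p}\}.$$

Take $\zeta=2\alpha(s_1,q_1,\nu)/p<1$ and apply claim 4. For part (b), the right-hand side of inequality (19) is 0, so theorem 3 and claim 4 suffice. ∎

For remark 2, use the same argument with $U=I_1$.

### A.3. Proof of corollary 1

Fix a family of anchors for each odd $J$. In the preceding proof, once $J>8N/(1-2\rho)$, the only constant that depends on $J$ is the constant $C(J)$ of theorem 3. Let $J_n\to\infty$ so slowly that $C(J_n)\le\log\log(n)$ for large $n$. This proves part (a).

For part (b), take $0<s_1<s_{\mathrm{med}}$ and $0<s_2<s_{\min}$. The set $O=\{x:s_f(x)>s_1\}$ is open and has measure greater than $\frac12$. It therefore contains finitely many disjoint closed arcs of total length greater than $\frac12$. Let $w\in C^\infty(T)$ equal 1 on these arcs and have support in $O$.

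Multiplication by a smooth function preserves $B^s_{\infty,\infty}$. A partition of unity thus shows that $f_1=wf\in B^{s_1}_{\infty,\infty}$ and $f_2=(1-w)f\in B^{s_2}_{\infty,\infty}$. Hence $f$ belongs to a class $\mathcal F$ with $\rho<\frac12$. Apply part (a) with $s_1$ and $s_2$ sufficiently close to their upper limits. ∎

### A.4. Proof of theorem 2

The Kullback–Leibler divergence between the laws of the data under $f$ and $f'$ is $n\|g*(f-f')\|_2^2/2$. We use the standard reductions of Tsybakov (2009), chapter 2. They give a minimax risk of at least $c\Delta^p$ if the class contains either

(i) two functions at $L^p$-distance $\Delta$ whose divergence is bounded, or

(ii) the function 0 and $\mathcal M\ge2$ others, at pairwise distances at least $\Delta$, whose divergences from 0 are at most $\log(\mathcal M)/10$.

Below, $\varepsilon\in(0,1)$ is a sufficiently small constant.

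#### A.4.1. Part (a)

Choose $2^j\asymp n^{1/(2s_1+2\nu+1)}$. With independent standard normal variables $Z_l$ and $Z_l'$, consider the prior

$$f(x)=\varepsilon n^{-1/2}\sum_{2^j\le l\le2^{j+r_0}}|g_l|^{-1}\sqrt2\,\{Z_l\cos(2\pi lx)+Z'_l\sin(2\pi lx)\}.$$

The variance $V^2$ of $f(x)$ does not depend on $x$, and condition (2) gives $V\asymp\varepsilon2^{-js_1}$. The variance of $f^{(K)}(x)$ is at most $C2^{2jK}V^2$. Since $q_1<\infty$, inequality (9) with $D=2^j$ yields $\mathbb E\|f\|_{B^{s_1}_{q_1,r_1}}\le C\varepsilon$. For small $\varepsilon$, therefore, $f\in\mathcal F$ with prior probability at least $1-1/(8\pi)$.

On each sine–cosine plane, convolution with $g$ is $|g_l|$ times a rotation. So $f=\mathbb E(f\mid Y_n)+X$, where $X$ is independent of $Y_n$ and has the law of $(1+\varepsilon^2)^{-1/2}f$. With $V'=(1+\varepsilon^2)^{-1/2}V$, we have $\mathbb E\|X\|_1=(2/\pi)^{1/2}V'$ and $\mathbb E\|X\|_1^2\le V'^2$. The Paley–Zygmund inequality gives

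$$P(\|X\|_1\ge u)\ge1/(2\pi),\qquad u=(2\pi)^{-1/2}V'.$$

For any fixed $h$, $2\|X\|_1\le\|X-h\|_1+\|-X-h\|_1$. As $X$ is symmetric, $P(\|X-h\|_1\ge u)\ge1/(4\pi)$. Conditioning on $Y_n$, we see that every estimator has $L^1$-error at least $u$ with Bayes probability at least $1/(4\pi)$. Hence $R_n(\mathcal F)\ge u^p/(8\pi)$, as required.

#### A.4.2. Parts (b) and (d)

Take a non-zero $\phi\in C^\infty$ with compact support in $(0,1)$. Let $K>s_2$ be an integer, with $K\ge\mu$ for part (b) and $K\ge\nu+\frac12$ for part (d). For $t\in\{0,1\}^{\lfloor\rho2^j\rfloor}$ and a height $b>0$, put

$$F_t(x)=b\sum_{0\le k<\lfloor\rho2^j\rfloor}t_k\,\phi(2^jx-k),\qquad f_t=2^{-jK}F_t^{(K)}.$$

These functions are supported in $[0,\rho]$. Let $|t|$ be the number of non-zero entries of $t$. Disjointness of the supports and inequality (9) give

$$\|f_t\|_{B^{s_2}_{q_2,r_2}}\le Cb2^{js_2}(2^{-j}|t|)^{1/q_2},\qquad\|f_t-f_{t'}\|_p^p=cb^p2^{-j}|t-t'|.\tag{20}$$

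So $\mathcal F_0$ contains two families:

(i) the *dense family*, with $b=\varepsilon2^{-js_2}$ and $t$ arbitrary;

(ii) the *sparse family*, with $b=\varepsilon2^{-j(s_2-1/q_2)}$ and $|t|\le1$.

For part (b), note that $f_t$ has mean 0 and that $|l|^{-2\mu}\le2^{-2j\mu}\{1+(2^j/|l|)^{2K}\}$. Therefore

$$\|g*f_t\|_2^2\le C2^{-2j\mu}(\|f_t\|_2^2+\|F_t\|_2^2)\le Cb^22^{-j(2\mu+1)}|t|.$$

In the dense family take $2^j\asymp n^{1/(2s_2+2\mu+1)}$. The Varshamov–Gilbert lemma supplies $\exp(c2^j)$ vectors, including 0, at mutual Hamming distance at least $c2^j$. The divergences are at most $C\varepsilon^22^j$. Hence $R_n(\mathcal F_0)\ge c2^{-js_2p}$.

In the sparse family take $2^j\asymp\{n/\log(n)\}^{1/\{2(s_2-1/q_2)+2\mu+1\}}$. There are $\lfloor\rho2^j\rfloor$ non-zero members, with divergences at most $C\varepsilon^2\log(n)$. Hence $R_n(\mathcal F_0)\ge c2^{-j(s_2-1/q_2+1/p)p}$. These two bounds prove part (b).

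For part (d), choose $j$ in either family so that $b\asymp\varepsilon2^{j(\nu+1/2)}c_n$. Let $t$ consist of 1s in the dense family and have a single 1 in the sparse family. By expression (20), the larger of the two values of $\|f_t\|_p^p$ is at least $c\,c_n^{2\alpha(s_2,q_2,\nu)}$.

By expression (7) and Bernstein's inequality, $\|\Psi_{j',k}\|_1\le C2^{-j'/2}$ and $\|\Psi_{j',k}^{(K)}\|_1\le C2^{j'(K-1/2)}$. Estimating directly, and also after $K$ integrations by parts, gives

$$|\langle f_t,\Psi_{j',k}\rangle|\le Cb2^{-j'/2}\min(1,2^{(j'-j)K})\le C\varepsilon2^{j'\nu}c_n.$$

For small $\varepsilon$, every coefficient is at most half of its WaveD threshold. The sum (10) has at most $2n$ terms. So $\tilde f^{\mathrm W}=0$ with probability at least $1-2n^{1-\eta^2/8}\ge1-2n^{1-p}$, which tends to 1. On this event the loss is $\|f_t\|_p^p$.

#### A.4.3. Part (c)

Since $\rho>\frac12$, there is a smooth function $w$ such that $w$ and $1-w$ are each supported in an arc of length $\rho$. Put

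$$h(x)=b\cos(2\pi lx),\qquad b=\varepsilon\min(l^{-s_2},n^{-1/2}|g_l|^{-1}).$$

By inequality (9) with $D=l$, both $wh$ and $(w-1)h$ lie in $\mathcal F_0$, for an $\varepsilon$ that does not depend on $l$. Their difference is $h$. Their divergence is $nb^2|g_l|^2/4\le\varepsilon^2$, and their distance is $\|h\|_p\ge cb$. This gives the general bound.

If $a$ is BA then so is $2a$. The denominators $l$ of the convergents of $2a$ satisfy $|\sin(2\pi la)|\le\pi/l$, so $|g_l|\le Cl^{-2}$. Successive denominators have bounded ratios, so one of them satisfies $l\asymp n^{1/(2s_2+4)}$. This choice gives the stated rate. ∎

## Appendix B

### B.1. The ideal error on Besov balls

We prove claim 4. Let $a_j$ be the $\|\cdot\|_*$-norm of level $j$ of $\theta(f,\gamma)$. Put $h_j=2^{j(\gamma+1/2)}c_n$, $s'=s-(1/q-1/p)_+>0$ and $\alpha=\alpha(s,q,\gamma)$. Comparison of $\ell^p$- and $\ell^q$-norms gives $a_j\le C2^{-js'}$ for all $j$. Hence

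$$\sum_{j>j_1(\gamma)}a_j\le Cc_n^{2s'/(2\gamma+1)}\le Cc_n^{2\alpha/p},$$

where the last step uses $s\ge1/q$.

For $j\le j_1(\gamma)$ we also have $a_j\le Ch_j$. If $q\ge p$, summing $\min(h_j,2^{-js})$ completes the proof. If $q<p$, the bound $\theta_\kappa^p\le(2^{j\gamma}c_n)^{p-q}|\beta_\kappa|^q$ gives

$$a_j^p\le Ch_j^{p-q}2^{-jsq},\qquad j\le j_1(\gamma).\tag{21}$$

There are three cases.

(a) If $sq>(\gamma+\frac12)(p-q)$, bound (21) decreases geometrically. It meets $h_j^p$ where $h_j=2^{-js}$. Summing on each side of this level gives $\sum_{j\le j_1(\gamma)}a_j\le Cc_n^{2s/(2s+2\gamma+1)}$.

(b) If $sq<(\gamma+\frac12)(p-q)$, bound (21) increases geometrically. It meets $2^{-js'p}$ where $h_j=2^{-j(s-1/q)}$. This gives $\sum_{j\le j_1(\gamma)}a_j\le Cc_n^{2s'/\{2(s-1/q)+2\gamma+1\}}$.

(c) If equality holds, then $r\le q$ and $2\alpha=p-q$. We use a pointwise splitting in the manner of Hedberg (1972). Let
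$$w_j=2^{j/2}\sum_k\theta_\kappa\mathbb I_{\Delta_\kappa},\qquad A=\sum_{j\le j_1(\gamma)}h_j^{p-q}w_j^q.$$
For $j\le j_1(\gamma)$ we have $w_j\le C\min\{h_j,(Ah_j^{q-p})^{1/q}\}$. Splitting the sum at $h_j=A^{1/p}$ gives $\sum_{j\le j_1(\gamma)}w_j\le CA^{1/p}$. This sum dominates the square function of those levels, and
$$\int_TA\le Cc_n^{p-q}\sum_j2^{j(s+1/2-1/q)q}\sum_k|\beta_\kappa|^q\le Cc_n^{2\alpha}.\qquad∎$$

### B.2. Invertibility in $L^2$

**Lemma 1.** Let $M$ be a Fourier multiplier with a bounded symbol $m_l\ge0$, and suppose that $\operatorname{dens}\{l:m_l<\delta\}\to0$ as $\delta\to0$. Then, for each anchor $\chi$, the self-adjoint operator $M+\chi$ is bounded below on $L^2$ by a positive constant.

*Proof.* Choose an arc $I$ on which $\chi$ is bounded away from 0. Choose $\delta>0$ so that $S=\{l:m_l<\delta\}$ has density less than $|I|$. Split $h=h'+h''$ according to the frequencies in $S$ and outside $S$. By the Beurling–Kahane theorem,

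$$\|h'\|_2\le C\|h'\|_{L^2(I)}\le C(\|h\|_{L^2(I)}+\|h''\|_2).$$

Also $\|h\|_{L^2(I)}^2\le C\langle\chi h,h\rangle$ and $\|h''\|_2^2\le\delta^{-1}\langle Mh,h\rangle$. Therefore $\|h\|_2^2\le C\langle(M+\chi)h,h\rangle$. ∎

*Proof of proposition 1, parts (a) and (b).* For part (a), take $m_l\equiv1$. Inequality (5) follows by summing condition (2), and $M+\chi$ is multiplication by $1+\chi$.

For part (b), let $S_k$ and $C_k$ correspond to $\varepsilon=1/k$. Put

$$m_l=\sum_{k\ge1}2^{-k}(1+C_k)^{-1/2}\,\mathbb I(l\notin S_k).$$

Minkowski's inequality gives inequality (5). Moreover $\{l:m_l<2^{-k}(1+C_k)^{-1/2}\}\subset S_k$, so lemma 1 applies. ∎

### B.3. Invertibility in $L^p$

We prove proposition 1, part (c). Put $m_l=c_0(1\vee|l|)^{2\mu}|g_l|^2$, with $c_0>0$ so small that $m_l\le1$. Then $|m_l/g_l|\le C(1\vee|l|)^\mu$, which gives inequality (5). By expansion (15),

$$\sum_{l\in\mathbb Z}\big(m_l-c_0|P(|l|)|^2\big)^2<\infty.\tag{22}$$

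Let $M_\pm$ be the multipliers with symbols $c_0|P(\pm l)|^2$, $l\in\mathbb Z$. Fix an anchor $\chi$.

*Step 1: the small values of $P$ are thin.* Let $x=(x_1,\dots,x_d)$ and let $\Gamma$ be the closure of $\mathbb Zx$ in $T^d$. Write $P(l)=F(lx)$, where $F$ is a trigonometric polynomial on $T^d$. The identity component $\Gamma_0$ of $\Gamma$ is a torus, possibly a single point, of some finite index $b$. Each component of $\Gamma$ has the form $l_0x+\Gamma_0$ and contains $(l_0+b\mathbb Z)x$.

By assumption, $F$ is not identically 0 on any component. As $F$ is real analytic, its zero set in $\Gamma$ has Haar measure 0.

Rotation by $x$ is uniquely ergodic on $\Gamma$, so orbit averages of continuous functions converge uniformly in the starting point. Apply this to a continuous function lying between the indicators of $\{|F|\le\delta\}$ and $\{|F|\le2\delta\}$. It follows that

$$\operatorname{dens}\{l:|P(l)|\le\delta\}\to0\qquad\text{as }\delta\to0.$$

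Thus lemma 1 applies to $M_+$ and $M_-$. By expression (22) it also applies to $M$, because density is subadditive and finite sets have density 0.

*Step 2: for $t\ge0$, the operators $M_\pm+\chi+t$ are invertible on $L^p$.* We adapt the polynomial growth argument of Hulanicki (1972). Let $H$ be one of these operators and put $B=1-H/\|H\|_{2\to2}$. By step 1, $\varrho=\|B\|_{2\to2}<1$.

The operators $M_\pm$ are linear combinations of translations through the points $x_k-x_{k'}$. Consequently

$$B^Kh=\sum_{y\in\Lambda_K}b_{K,y}\,h(\cdot-y).$$

Here the $b_{K,y}$ are continuous functions, and $\Lambda_K$ is the set of distinct points $\sum_kn_kx_k\in T$ with integers $|n_k|\le K$. It has at most $(2K+1)^d$ elements.

Let $h$ be the indicator of an arc $\Delta$ so short that its translates through $\Lambda_K$ are disjoint. Then

$$\int_{\Delta+y}|b_{K,y}|^2\le\|B^Kh\|_2^2\le\varrho^{2K}|\Delta|.$$

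Shrinking $\Delta$ to an arbitrary point gives $\|b_{K,y}\|_\infty\le\varrho^K$. Hence $\|B^K\|_{p\to p}\le(2K+1)^d\varrho^K$, and the Neumann series for $H^{-1}$ converges on $L^p$.

*Step 3: passage to $M+\chi$.* Let $\Pi_+$ and $\Pi_-$ be the projections onto the frequencies $l\ge0$ and $l<0$. They are bounded on $L^p$ by the theorem of M. Riesz, and they commute with $M_\pm$. Their commutators with $\chi$ are compact. Indeed, such commutators have finite rank for trigonometric polynomials, and $\chi$ is a uniform limit of these.

By expression (22), $M-M_+\Pi_+-M_-\Pi_-$ is convolution with an $L^2$-function. It is compact on $L^p$, since that function is an $L^1$-limit of trigonometric polynomials. Modulo compact operators, therefore,

$$M+\chi+t=(M_++\chi+t)\Pi_++(M_-+\chi+t)\Pi_-,$$

and this operator has the two-sided inverse $(M_++\chi+t)^{-1}\Pi_++(M_-+\chi+t)^{-1}\Pi_-$.

So $M+\chi+t$ is a Fredholm operator on $L^p$ for all $t\ge0$. Its index is constant in $t$, and it is invertible for large $t$. Hence $M+\chi$ has index 0.

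If $p\ge2$, then $L^p\subset L^2$, and $M+\chi$ is injective on $L^p$ by step 1. It is therefore invertible on $L^p$, with an inverse that agrees with the $L^2$-inverse. This proves inequality (6) for $p\ge2$.

If $p<2$, let $p'$ be the conjugate exponent. For $h\in L^2$ and $\varphi\in L^{p'}$,

$$|\langle(M+\chi)^{-1}h,\varphi\rangle|=|\langle h,(M+\chi)^{-1}\varphi\rangle|\le C\|h\|_p\|\varphi\|_{p'},$$

which gives inequality (6) in this case also. ∎
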